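# A Short Proof of Global Optimality for MVDR Robust Adaptive Beamforming With a Spherical Similarity Constraint

Claude

*Autonomous unpublished manuscript*

*Abstract*—Huang, Zhou and Vorobyov estimate the steering vector of a robust beamformer by maximizing the output power under a sector constraint, a double-sided norm constraint and a spherical similarity constraint. Their main theorem states that this non-convex problem over the complex field is solved globally, in polynomial time, through its semidefinite relaxation. We give a short proof of the theorem that needs no rank-one decomposition theorem, rank reduction or duality. After one diagonalization, the columns of a factor of the relaxed solution are added one at a time, each with an explicit phase, and the sum is scaled and rotated. For an array of $N$ elements this takes $O(N^3)$ operations, and it turns every feasible point of the relaxation into a feasible steering vector with the same objective value. The construction also covers an ellipsoidal similarity constraint, provided that the sector constraint or the ellipsoidal constraint is inactive at the relaxed optimum.

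## I. Introduction

An adaptive beamformer can cancel the very signal it is meant to receive if its steering vector is slightly wrong. One remedy is to estimate the steering vector from the data. The estimation problems that arise are non-convex, so it matters when, and why, they can be solved globally.

We first fix the notation and the model. The conjugate transpose is $(\cdot)^H$, the Euclidean norm is $\|\cdot\|$, the real part is $\Re$, and $j=\sqrt{-1}$. We put $\arg 0=0$. For Hermitian matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

Consider a narrowband array of $N$ elements with sample covariance matrix $\hat R\succ0$. For a steering vector $a\in\mathbb C^N$, the minimum variance distortionless response (MVDR) beamformer is $w=\hat R^{-1}a/(a^H\hat R^{-1}a)$, and its output power is $1/(a^H\hat R^{-1}a)$. Khabbazibasmenj, Vorobyov and Hassanien [2] choose $a$ to maximize this power under a norm equality and an angular sector constraint. Huang, Zhou and Vorobyov [1] allow the norm to range over an interval and also confine $a$ to a ball. Their main result [1, Theorem III.2] is that the resulting quadratically constrained quadratic program (QCQP) can still be solved through its semidefinite programming (SDP) relaxation.

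The proof in [1] passes through four auxiliary optimization problems. It then invokes the Huang–Zhang rank-one decomposition theorem [3] and an optimality criterion for vectors in the range of the relaxed solution. That argument can be shortened in two standard ways, but each keeps an iterative matrix procedure at its core.

- One can apply the decomposition theorem and pick a summand by averaging, as in [5, proof of Lemma 3.4]. The work then lies in the decomposition, which is built by the Sturm–Zhang procedure [4] and a second round of pairwise rotations, with a quadratic equation at each rotation.
- One can use rank reduction [6], [7]. In each round, a dimension count gives a solution of a linear system in a Hermitian unknown. An eigenvalue computation then gives a step to the boundary of the semidefinite cone, and the matrix is factored again.

In this paper, one explicit sum replaces these procedures. Four Hermitian forms have to be controlled, and each is handled by one elementary choice:

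| Form | Controlled by |
|---|---|
| objective | the choice of the summands |
| sector constraint | the phase of each summand, up to sign |
| correlation with the center of the ball | the remaining sign |
| norm | the scale of the sum |

The only matrix theory needed is the spectral theorem.

The ingredients have precedents. The closest is [2, Theorem 2], where one form is shifted to have trace zero and its eigenvectors are summed; this controls that form and the norm. Diagonalization followed by random signs appears in the proof of the S-lemma in [9], and randomized recovery of exact solutions of double-sided QCQPs is developed in [8]. Canceling a cross term by a phase is familiar from [3] and from proofs of the Toeplitz–Hausdorff theorem. Fixing signs one at a time is the usual greedy derandomization. The last step of our proof, a rotation toward the center of the ball, comes from [1]. Our contribution is to spend the phase and the sign of each summand on two different forms, so that a single pass suffices. We have not found this argument in the literature. The statements it proves are known.

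Section II states the problem, and Section III contains the whole proof. Section IV treats two variants, Section V works a small example, and Section VI concludes.

## II. The Beamforming Design and Its Relaxation

The design of [1] is

$$
\begin{array}{ll}
\underset{a\in\mathbb C^N}{\text{minimize}} & a^H\hat R^{-1}a\\
\text{subject to} & a^H\tilde Ca\le\Delta_0,\\
& N(1-\eta_1)\le\|a\|^2\le N(1+\eta_2),\\
& \|a-a_0\|^2\le\epsilon .
\end{array}\tag{1}
$$

Here $\eta_1,\eta_2,\epsilon\ge0$. Let $d(\theta)$ be the array response, with $\|d(\theta)\|^2=N$, and let $\Theta$ be the sector of the desired signal, with midpoint $\theta_0$ and complement $\tilde\Theta$. The remaining data are

$$
\tilde C=\int_{\tilde\Theta}d(\theta)d^H(\theta)\,d\theta,\qquad
\Delta_0=\max_{\theta\in\Theta}d^H(\theta)\tilde Cd(\theta),\qquad a_0=d(\theta_0).
$$

With these data $a_0$ is feasible. Below we use only that (1) is feasible and that $\hat R^{-1}$ and $\tilde C$ are Hermitian.

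The SDP relaxation, which is problem (17) of [1], is

$$
\begin{array}{ll}
\underset{X,\;y}{\text{minimize}} & \operatorname{tr}(\hat R^{-1}X)\\
\text{subject to} & \operatorname{tr}(\tilde CX)\le\Delta_0,\\
& N(1-\eta_1)\le\operatorname{tr}X\le N(1+\eta_2),\\
& \operatorname{tr}X-2\Re(a_0^Hy)+\|a_0\|^2\le\epsilon,\\
& X\succeq yy^H .
\end{array}\tag{2}
$$

The last condition is the linear matrix inequality $\begin{bmatrix}X&y\\y^H&1\end{bmatrix}\succeq0$.

"Polynomial time" has the same meaning here as in [1]. We count arithmetic operations, an eigendecomposition costs $O(N^3)$, and (2) is solved by a polynomial-time SDP method such as an interior-point method [9]. The effect of finite solver accuracy is described after Algorithm 1.

## III. Solving Problem (1)

We begin with the construction.

**Lemma III.1** *Let $X\succeq0$ and let $A,B,D$ be Hermitian, all complex of size $n\times n$. In $O(n^3)$ operations one can find $x\in\operatorname{Range}(X)$ such that*

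$$
\|x\|^2=\operatorname{tr}X,\quad x^HAx=\operatorname{tr}(AX),\quad x^HBx=\operatorname{tr}(BX),\quad x^HDx\ge\operatorname{tr}(DX).
$$

*Proof:* If $X=0$, take $x=0$. Otherwise, since we require $\|x\|^2=\operatorname{tr}X$, subtracting real multiples of $I$ from $A,B,D$ does not change the claim. We may thus assume that $\operatorname{tr}(AX)=\operatorname{tr}(BX)=\operatorname{tr}(DX)=0$. It now suffices to find a nonzero $s\in\operatorname{Range}(X)$ with $s^HAs=s^HBs=0\le s^HDs$, and to rescale it.

Write $X=VV^H$, where $V$ has linearly independent columns $v_1,\dots,v_r$. Replacing $V$ by $VU$ for a suitable unitary $U$, we may assume that $V^HAV$ is diagonal. Put

$$
s_1=v_1,\qquad s_k=s_{k-1}+z_kv_k\quad(k=2,\dots,r),
$$

with $|z_k|=1$. Then $s=s_r$ is nonzero and lies in $\operatorname{Range}(X)$. For $M=A,B,D$ we have $\sum_kv_k^HMv_k=\operatorname{tr}(MX)=0$, so only cross terms remain:

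$$
s^HMs=2\sum_{k=2}^r\Re\big(z_k\,s_{k-1}^HMv_k\big).\tag{3}
$$

For $M=A$, every term is zero because $V^HAV$ is diagonal. Choose $z_2,\dots,z_r$ in turn. The $k$th term for $M=B$ is zero for both choices

$$
z_k=\pm j\,e^{-j\arg(s_{k-1}^HBv_k)},
$$

and one of the two signs makes the $k$th term for $M=D$ nonnegative. By (3), $s$ is as required. The cost is that of two eigendecompositions, a few matrix products and $O(n)$ matrix–vector products. ∎

The main theorem of [1] follows directly.

**Theorem III.2** *Suppose that (1) is feasible. From any feasible point $(X,y)$ of (2), one can compute in $O(N^3)$ operations a feasible point $a$ of (1) with the same objective value. Consequently, (1) and (2) are solvable and have the same optimal value, and a globally optimal solution of (1) is found in polynomial time by solving (2) once.*

*Proof:* Apply Lemma III.1 with $(A,B,D)=(\hat R^{-1},\tilde C,a_0a_0^H)$, and set $a=xe^{-j\arg(a_0^Hx)}$. The three equalities of the lemma show that $a$ has the objective value of $(X,y)$ and satisfies the sector and norm constraints. The inequality of the lemma and $X\succeq yy^H$ give

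$$
\Re(a_0^Ha)=|a_0^Hx|\ge\sqrt{a_0^HXa_0}\ge|a_0^Hy|\ge\Re(a_0^Hy).
$$

Hence

$$
\|a-a_0\|^2\le\operatorname{tr}X-2\Re(a_0^Hy)+\|a_0\|^2\le\epsilon,
$$

and $a$ is feasible.

Conversely, every feasible $a$ gives the feasible point $(aa^H,a)$ of (2), with the same objective value. The feasible set of (2) is therefore nonempty. It is compact because $\|y\|^2\le\operatorname{tr}X\le N(1+\eta_2)$. So (2) has an optimal point, and the vector built from that point is optimal for (1). ∎

Algorithm 1 writes the proof out as a procedure.

---

**Algorithm 1** Global Solution of (1) by a Phased Sum

**Input:** $\hat R,\tilde C,a_0,\Delta_0,\eta_1,\eta_2,\epsilon$.

1. Solve (2) to get $(X,y)$. If $X=0$, return $a=0$.
2. Form $A,B,D$ from $M=\hat R^{-1},\tilde C,a_0a_0^H$, respectively, as $M-\frac{\operatorname{tr}(MX)}{\operatorname{tr}X}I$.
3. Factor $X=VV^H$ with $V=[v_1,\dots,v_r]$ of full column rank and $V^HAV$ diagonal. Set $s=v_1$.
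4. For $k=2,\dots,r$: set $z=je^{-j\arg(s^HBv_k)}$; if $\Re(z\,s^HDv_k)<0$, negate $z$; add $zv_k$ to $s$.
5. Return $a=\sqrt{\operatorname{tr}X}\;e^{-j\arg(a_0^Hs)}\,s/\|s\|$.

---

The recovery steps use nothing about $(X,y)$ except $X\succeq yy^H$. Suppose that a solver returns such a point, with objective value at most $\delta$ above the optimum and with the other constraints violated by at most $\delta$. In exact arithmetic, the recovered vector $a$ then has the same guarantees for (1).

The proof also needs no case distinction on $\epsilon$. In [1] the inequality $|a_0^Ha|\ge(\operatorname{tr}X+N-\epsilon)/2$ is squared, which gives an equivalent constraint only when the right side is nonnegative.

## IV. Two Variants of the Design

### A. The in-sector quadratic constraint

A second design in [1] replaces the sector constraint by $a^HCa\ge\Delta_1$, where $C=\int_\Theta d(\theta)d^H(\theta)\,d\theta$ and $\Delta_1=\min_{\theta\in\Theta}d^H(\theta)Cd(\theta)$. The point $a_0$ is again feasible. Theorem III.2 with $(\tilde C,\Delta_0)$ replaced by $(-C,-\Delta_1)$ therefore gives [1, Theorem IV.1].

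### B. An ellipsoidal similarity constraint

Now replace the last constraint of (1) by $\|Q^H(a-a_0)\|^2\le\epsilon$, for a given matrix $Q$ with $N$ rows. Define

$$
A_0=\begin{bmatrix}\hat R^{-1}&0\\0&0\end{bmatrix},\quad
A_1=\begin{bmatrix}\tilde C&0\\0&-\Delta_0\end{bmatrix},\quad
E=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
G=\begin{bmatrix}Q\\-a_0^HQ\end{bmatrix},
$$

and $A_2=GG^H-\epsilon E$. The relaxation is

$$
\begin{array}{ll}
\underset{Y\succeq0}{\text{minimize}} & \operatorname{tr}(A_0Y)\\
\text{subject to} & \operatorname{tr}(A_1Y)\le0,\quad\operatorname{tr}(A_2Y)\le0,\quad\operatorname{tr}(EY)=1,\\
& N(1-\eta_1)\le\operatorname{tr}Y-1\le N(1+\eta_2).
\end{array}\tag{4}
$$

Restricting $Y$ to the form $uu^H$ with $u=[a;1]$ gives back the ellipsoidal problem. The next statement is [1, Theorem III.3], here proved without a dual solution.

**Theorem IV.1** *Let $Y^\star$ be optimal for (4), and suppose that $\operatorname{tr}(A_iY^\star)<0$ for some $i\in\{1,2\}$. Then an optimal solution $uu^H$ of (4) with $u=[a;1]$ can be computed from $Y^\star$ in $O(N^3)$ operations, and $a$ is globally optimal for the ellipsoidal problem.*

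*Proof:* Apply Lemma III.1 to $Y^\star$ with $(A,B,D)=(E,A_{3-i},-A_i)$, and call the resulting vector $u$. Its last entry has modulus one, so after a phase rotation $u=[a;1]$. By the lemma, $uu^H$ is feasible for (4).

Consider $Y_\tau=Y^\star+\tau(Y^\star-uu^H)$ for small $\tau>0$. This matrix is positive semidefinite because $u\in\operatorname{Range}(Y^\star)$. It satisfies $\operatorname{tr}(A_iY_\tau)<0$ by continuity, and its other constraint values equal those of $Y^\star$. Thus $Y_\tau$ is feasible. The optimality of $Y^\star$ now gives $u^HA_0u\le\operatorname{tr}(A_0Y^\star)$, so $uu^H$ is optimal. ∎

For general $Q$, we make no claim when both of these constraints are active. Further sufficient conditions for that case are given in [1].

## V. A Numerical Example

The recovery steps can be followed by hand on synthetic data. Let $N=2$, $\eta_1=\eta_2=0$, $\Delta_0=4$, $\epsilon=2$, and

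$$
\hat R^{-1}=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}2&-1-j\\-1+j&2\end{bmatrix},\qquad
a_0=\begin{bmatrix}1\\1\end{bmatrix}.
$$

The point $(X,y)=(I,a_0/2)$ is feasible for (2), with objective value $3$. Since $A$ is already diagonal, we take $V=I$. The phases that cancel the cross term of $B$ are $z_2=\pm e^{j\pi/4}$, and the sign rule selects the plus sign. The output is $a=[e^{-j\pi/8};\,e^{j\pi/8}]$, for which

$$
a^H\hat R^{-1}a=3,\qquad a^H\tilde Ca=4,\qquad\|a\|^2=2,\qquad\|a-a_0\|^2=4-4\cos\tfrac\pi8\approx0.30 .
$$

The minus sign would preserve the three equalities, but it would give $\|a-a_0\|^2=4-4\sin\frac\pi8\approx2.47>\epsilon$. The sign is what secures the similarity constraint.

## VI. Conclusion

We have reproved the main theorem of [1] from the single identity (3). Diagonalization removes the cross terms of the objective, phases remove those of the sector constraint, and signs make those of the correlation with $a_0$ nonnegative. A scaling and a rotation finish the proof. For the spherical similarity constraint this recovery applies to every feasible point of the relaxation. For the ellipsoidal constraint it gives a global solution when the sector constraint or the ellipsoidal constraint is inactive at the relaxed optimum.
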